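\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\Zb}{\overline{Z}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\title{Multilayer random dot product graphs without node labels:\\ Oracle estimation and online change point detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a sequence of multilayer random dot product graphs whose nodes cannot be matched across time and whose latent positions, assumed only to be well conditioned, change arbitrarily from one network to the next. Only the weight matrices of the layers persist, up to simultaneous congruence. We show that the latent positions can be eliminated exactly: a determinant averaged over matchings of the nodes has mean zero whenever the weights are unchanged, and its fluctuations are of the same order as if the positions were known. This yields an estimator and an online change point detector that attain, for generic weights, the minimax rates of an oracle who knows all labels and positions. The guarantees hold at a fixed network size and at bounded degree. They also remove the term linear in the number of nodes from the existing delay bound for labelled networks. The exception is a change that breaks a symmetry of the weights. The delay for a jump of size $\kappa$ can then grow from order $\kappa^{-2}$ to order $\kappa^{-4}$, and we prove that the latter order is both attainable and unavoidable.
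\end{abstract}

\section{Introduction}

A multilayer network records several types of relationship among the same nodes, such as the routes of several airlines or the trade in several commodities. When such networks are observed over time, it is often impossible to follow a node from one network to the next. Identifiers may be scrambled for privacy, each wave of a survey may sample new individuals, or the population may turn over. Two things can then change: who is in the network, and the rule by which they connect. This paper is about the second.

The multilayer random dot product graph (MRDPG) separates the two. Node $i$ has a latent position $X_i\in\R^d$, layer $l\in\{1,\dots,L\}$ has a weight matrix $W_l$, and edge probabilities are proportional to $X_i^\top W_lX_j$. \citet{wang2023} introduced online change point detection for this model and treated two cases. For $n$ labelled nodes with time-invariant positions, they detect a change in the weights at time $\Delta$ with a delay of order
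\begin{equation}\label{eq:old}
\frac{(d^2m+nd+Lm)\log(\Delta/\alpha)}{\kappa^2}.
\end{equation}
Here $\kappa$ is the Frobenius norm of the jump in the probability tensor, $m$ is the dimension of the span of the weights and $\alpha$ is the false alarm probability. For unlabelled nodes they draw the positions from a stationary law and monitor a smoothed distribution of the edge probabilities. That procedure does not distinguish a change of population from a change of weights and, as its authors note, for common kernels it needs a jump of constant order.

We ask whether labels are needed at all. We give each network its own unknown latent positions, with no model for how they are generated or how they evolve. Every network then brings $nd$ new nuisance parameters, and any bias incurred in estimating them persists however many networks are seen. Nevertheless, for dense networks and generic weights, we show that the optimal delay is of order
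\begin{equation}\label{eq:new}
1+\frac{d\sqrt{L\log(\Delta/\alpha)}+\log(\Delta/\alpha)}{\kappa^2},
\end{equation}
where $\kappa$ now measures the part of the jump that moving the positions cannot explain. Revealing every label and every position does not improve this rate.

\subsection{Related literature}

\noindent\textbf{Labelled networks.} The MRDPG is due to \citet{jones2020}; see also \citet{arroyo2021} and, for inference on connectivity matrices, \citet{liu2026}. Change points in single-layer networks were studied by \citet{wang2021} and \citet{yu2021}. \citet{wang2025} localize MRDPG change points offline at the rate $\log(T)/\kappa^2$ from $T$ networks, provided that $\kappa^2\Delta\gtrsim(n\sqrt L+d^2m+nd+Lm)\log^2T$. These works use a common, labelled node set.

\medskip\noindent\textbf{Unlabelled networks.} \citet{padilla2022} localize changes in the latent distribution of a single-layer model, and \citet{chen2026} study the effect of vertex misalignment on localization. \citet{dan2026} shows that order $1/(n\|H\|_2^2)$ unaligned graphs suffice to detect a generic perturbation $H$ of a graphon, and that higher powers of this quantity can be necessary at an Erd\H{o}s--R\'enyi null. These works concern the whole law of the network, including the population. Higher powers of the signal-to-noise ratio are also familiar from orbit recovery \citep{bandeira2023}, and our $\kappa^{-4}$ lower bound uses the same mechanism.

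\medskip\noindent\textbf{Incidental parameters.} Our setting is an instance of the problem of \citet{neyman1948}. Moment restrictions that hold for all values of the nuisance parameters are the subject of functional differencing \citep{bonhomme2012}. For networks they are known in models with scalar node effects, notably logit models \citep{graham2017,bonhomme2023,chenwu2026}. Here the node effects are multivariate and interact, and the restriction must also retain the oracle information. We know of no earlier result of this kind for MRDPGs.

\subsection{List of contributions}

Firstly, we construct a statistic of two networks whose mean is exactly zero when their weights agree up to congruence, whatever their latent positions (Theorem~\ref{thm:exact}).

Secondly, we estimate the weights from $T$ unlabelled networks of sparsity $\rho$ with squared error of order $(d^2m+Lm)/(n^2\rho T)$ (Theorem~\ref{thm:est}). There is no bias term, so the estimator is consistent as $T\to\infty$ with $n$ fixed. We require $n$ to exceed a polynomial in $d$ and a condition number, and the degree $n\rho$ to exceed a power of that condition number. The number of layers is unrestricted.

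Thirdly, we give an online procedure with the delay \eqref{eq:new} for every change that does not break a symmetry of the weights. For generic weights this covers all changes. The same procedure detects small symmetry-breaking changes with a delay proportional to $\kappa^{-4}$ (Theorem~\ref{thm:cp}).

Lastly, we prove matching lower bounds (Theorem~\ref{thm:low}). They hold at each regular model with interior edge probabilities, and not only at a least favourable one.

\subsection{Notation and organization of the paper}

Let $[k]=\{1,\dots,k\}$. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tuple of matrices, and $\|\cdot\|_\op$ for the operator norm. For a matrix $M$, let $\|M\|_{\infty\to1}=\max y^\top Mz$, the maximum being over sign vectors. For a random vector $\xi$, let $\|\xi\|_{L^p}=(\E\|\xi\|^p)^{1/p}$. The set of $d\times d$ matrices with all singular values in $[1/b,b]$ is $\G(b)$. An \emph{array} $z=(z_{ij})$ is indexed by unordered pairs of nodes, and $z(S)$ is its average over the pairs of distinct nodes in $S$. Constants $c,C>0$ may change from line to line and depend only on the number $\chi$ in Assumption~\ref{ass:X}.

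Section~\ref{sec:model} contains the model, the elimination of the positions and the estimator. Section~\ref{sec:cp} treats change point detection and Section~\ref{sec:low} the lower bounds. Proofs are in the Appendices.

\subsection{Weight matrices up to congruence}\label{sec:alg}

Let $\Sy$ be the space of $L$-tuples of symmetric $d\times d$ matrices, viewed as a subspace of $\R^N$ with $N=d^2L$. We write $\rank_3(W)$ and $\|W\|_{(3)}$ for the rank and operator norm of the $L\times d^2$ unfolding of a tuple $W$. For $G\in\R^{d\times d}$, let $W[G]=(G^\top W_lG)_{l\in[L]}$.

Replacing $W$ by $W[G]$ has the same effect on a network as replacing each $X_i$ by $GX_i$. We therefore let $\Or(W)$ be the closure of $\{W[G]:G\in\R^{d\times d}\}$ and measure discrepancies by
\[
\varrho(W',W)=\min_{Y\in\Or(W)}\|W'-Y\|.
\]
With one layer, $\Or(W)$ remembers only a signature. With $L\ge3$ layers, at least $Ld(d+1)/2-d^2\ge N/6$ parameters survive.

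For $Y,Y'\in\Sy$, define a linear map on pairs of $d\times d$ matrices by
\[
\M(Y,Y'):(F,K)\mapsto(Y'_lF-KY_l)_{l\in[L]}\in\R^N,\qquad\text{and let}\quad r(W)=\rank\M(W,W).
\]
The map $\M$ is linear in $(Y,Y')$, with $\|\M(Y,Y')\|_\op\le\|(Y,Y')\|$ and $\M(Y,Y')(I,I)=Y'-Y$. For invertible $G$ and $H$,
\begin{equation}\label{eq:equiv}
\M(W[G],W[H])(F,K)=H^\top\big\{\M(W,W)(HFG^{-1},H^{-\top}KG^\top)\big\}G .
\end{equation}
Rank cannot increase in a limit, so
\begin{equation}\label{eq:rank}
\rank\M(Y,Y')\le r(W)\quad\text{for all }Y,Y'\in\Or(W).
\end{equation}

We call the kernel of $\M(W,W)$ the \emph{symmetries} of $W$. It contains $(I,I)$, so $r(W)\le2d^2-1$. A change from $W$ to $W'$ \emph{breaks a symmetry} if $r(W')>r(W)$. Since $r(\cdot)$ is maximal outside a proper algebraic subset of $\Sy$, no change from a generic $W$ does so. For $L\ge3$ the generic value is $2d^2-1$, as is seen by taking the first three layers to be the identity, a diagonal matrix with distinct entries and the all-ones matrix.

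\section{Multilayer random dot product graphs with arbitrary latent positions}\label{sec:model}

\subsection{Model description}

\begin{definition}\label{def:model}
Let $\rho\in(0,1]$ and $W\in\Sy$, and let $X\in\R^{n\times d}$ have rows with $X_i^\top W_lX_j\in[0,1]$ for all $i,j,l$. An MRDPG with positions $X$ and weights $W$ has independent edges
\[
\mathbf A_{ijl}=\mathbf A_{jil}\sim\mathrm{Bernoulli}(\rho X_i^\top W_lX_j),\qquad i<j,\ l\in[L].
\]
A dynamic MRDPG is a sequence of independent MRDPGs $\mathbf A(t)$, $t\ge1$, with positions $X(t)$ and weights $W(t)$.
\end{definition}

\begin{assumption}[Latent positions]\label{ass:X}
For some $\chi\ge1$ and all $t$, the singular values of $X(t)/\sqrt n$ lie in $[1/\chi,\chi]$.
\end{assumption}

Nothing links $X(t)$ to $X(t+1)$. The positions may be fixed, permuted, resampled or drifting. By conditioning, the results also cover random position sequences with any temporal dependence, on the event that Assumption~\ref{ass:X} holds.

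\begin{assumption}[Weight matrices]\label{ass:W}
For some $\gamma\in(0,1]$: $(a)$ $\sum_lW_l(t)^2\succeq\gamma^2LI$ for all $t$; $(b)$ for $W=W(1)$, every non-zero singular value of $\M(W,W)$ is at least $\gamma\sqrt L$.
\end{assumption}

Part $(a)$ says that the layers jointly use all $d$ latent directions. Part $(b)$ holds for every $W$ with some $\gamma>0$, and does not exclude symmetries.

\begin{assumption}[Network size]\label{ass:n}
For a sufficiently small constant $c_0>0$ depending only on $\chi$,
\[
n\ge2c_0^{-4}d^6\gamma^{-8}\quad\text{and}\quad n\rho\ge c_0^{-4}\gamma^{-4}.
\]
\end{assumption}

Neither condition involves $L$, the number of networks or the size of a change. Our procedures take $d,\rho,\chi,\gamma$ and a level $\alpha\in(0,1)$ as inputs, through
\begin{gather*}
a=3\chi^2,\qquad \sigma=\frac1{n\sqrt\rho},\qquad \epsilon=\frac{c_0\gamma\sqrt L}{d^2},\qquad \lambda=\frac{\gamma\sqrt L}{2a^{12}},\qquad \omega=\frac{c_0^4\gamma^8n}{d^4},\\
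x_s=\log(8s/\alpha),\qquad q_s=\min\{x_s,\omega\},\qquad B_s=\lceil x_s/\omega\rceil,\qquad s\ge1.
\end{gather*}
For fixed $d$ and $\gamma$, we have $B_s=1$ unless $s/\alpha$ is exponentially large in $n$.

\subsection{Exact elimination of the latent positions}

Given vectors $U_i\in\R^d$, which we call instruments, we turn a network into the $\Sy$-valued array
\begin{equation}\label{eq:Z}
Z_{ij}=\frac1{2\rho}\Big(\mathbf A_{ijl}\,(U_iU_j^\top+U_jU_i^\top)\Big)_{l\in[L]}.
\end{equation}
Its average is close to $W[G]$ for an unknown matrix $G$. By \eqref{eq:rank}, two such averages can be compared through a minor of $\M$. Substituting the averages into the minor would introduce a bias. Instead, we evaluate each column on its own pair of nodes.

\begin{definition}[Matching statistic]\label{def:f}
Fix a reference $\Wb\in\Sy$. Let $r$ be the number of singular values of $\M_0=\M(\Wb,\Wb)$ that are at least $\lambda$. Let $\ell_1,\dots,\ell_r$ be the corresponding left singular vectors, and let $h_1,\dots,h_r$ be the right singular vectors, scaled so that $\M_0h_k=\ell_k$. Let $\Pi$ be the orthogonal projection onto $\{\ell_1,\dots,\ell_r\}^\perp$. Define $f:\Sy^2\to\R^N$ by
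\begin{equation}\label{eq:f}
\langle\nu,f(Y,Y')\rangle=\det\big(\langle\ell_i,\M(Y,Y')h_k\rangle\big)_{0\le i,k\le r},\qquad \ell_0=\Pi\nu,\quad h_0=(I,I).
\end{equation}
Put $E=(Y-\Wb,Y'-\Wb)$. Column $0$ is linear in $E$, and column $k\ge1$ is the $k$th coordinate vector plus a linear function of $E$. Expanding by columns gives $f=\sum_{j=1}^{r+1}f_j(E,\dots,E)$, where $f_j$ is $j$-linear and its $b$th argument enters the $b$th column whose linear part is selected.

Let $z,z'$ be arrays on node sets of size at least $2r+2$. Draw a uniformly random sequence of disjoint pairs $e_1,\dots,e_{r+1}$ from the first set and, independently, $e'_1,\dots,e'_{r+1}$ from the second. With the expectation taken over these draws only, define
\[
\widehat f(z,z')=\E\sum_{j=1}^{r+1}f_j(E_1,\dots,E_j),\qquad E_b=(z_{e_b}-\Wb,\ z'_{e'_b}-\Wb).
\]
When $z'$ is constant and equal to $Y$, we write $\widehat f(z,Y)$.
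\end{definition}

\begin{theorem}\label{thm:exact}
Let $\Wb$ be any reference. Consider two independent MRDPGs on at least $2r+2$ nodes, with arbitrary latent positions and with weights $W$ and $W'\in\Or(W)$, where $r(W)\le r$. For any deterministic instruments, their arrays \eqref{eq:Z} satisfy
\[
\E\widehat f(Z,Z')=0 .
\]
\end{theorem}

Theorem~\ref{thm:exact} needs none of Assumptions~\ref{ass:X}--\ref{ass:n}, and $4d^2$ nodes always suffice. Determinants of maps such as $\M$ are classical in the invariant theory of quivers \citep{schofield1991}. The other ingredient is polarization \citep[e.g.][]{ramshaw1989}.

The linear part of $f$ is $f_1(E)=\Pi(Y'-Y)$, which is essentially the oracle contrast with the unidentifiable directions removed. It remains to choose the instruments and the reference so that this part dominates. By Theorem~\ref{thm:exact}, errors in these choices cause no bias, so crude choices are enough.

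\subsection{Estimation of the weight matrices}

Algorithm~\ref{alg:pre} is applied to each network separately, with independent randomization. Its use of the $\infty\to1$ norm to handle bounded degrees follows \citet{guedon2016}.

\begin{algorithm}[ht]
\caption{Preprocessing of one network}\label{alg:pre}
\begin{algorithmic}[1]
\State Set $n_0=\lfloor n/4\rfloor$ and draw a uniformly random $V\subset[n]$ of size $3n_0$.
\State For each $l$, let $\widehat P_l\in[0,\rho]^{V\times V^c}$ be nearest, in $\|\cdot\|_{\infty\to1}$, to the $V\times V^c$ block of layer $l$.
\State Let $U/\sqrt{|V|}$ consist of the leading $d$ left singular vectors of $\widehat P=(\widehat P_1,\dots,\widehat P_L)$.
\State If some row has $\|U_i\|>a/\gamma$, reset $U=0$.
\State Split $V$ uniformly at random into $V_0,V_1,V_2$, each of size $n_0$.
\State Return these sets and the array $Z$ of \eqref{eq:Z} on $V$.
\end{algorithmic}
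\end{algorithm}

\begin{definition}[Reference and alignment]\label{def:ref}
Let $Y^1,\dots,Y^{B_1}$ be the values of $Z(V_0)$ for the first $B_1$ networks. The reference $\Wb$ is any $Y^t$ such that $\min_{O\in\G(a^2)}\|Y^s[O]-Y^t\|\le2a^4\epsilon$ for more than half of the indices $s\le B_1$. If there is none, take $\Wb=Y^1$.

For each later network, let $O$ minimize $\|Z(V_0)[O]-\Wb\|$ over $\G(a^4)$. The network is \emph{flagged} if the minimum exceeds $4a^8\epsilon$. For $k=1,2$, its aligned array $z^k$ is the restriction of $(Z_{ij}[O])$ to $V_k$.
\end{definition}

Given $T\ge2B_1$ networks, form $B_1$ disjoint groups of $v=\lfloor T/B_1\rfloor-1$ networks from those after the first $B_1$. For each group let
\[
\Psi(Y)=\frac1v\sum_{t\text{ in the group, not flagged}}\widehat f(z^1(t),Y).
\]
The estimator $\widehat W$ minimizes the $\lceil B_1/2\rceil$th smallest of the $B_1$ values $\|\Psi(Y)\|_{(3)}$ over
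\[
\mathcal V=\Big\{Y\in\Sy:\ \rank_3(Y)\le m,\ \ \|Y-\Wb\|\le3a^4\epsilon,\ \ \sum_lY_l(Y_l-\Wb_l)=0\Big\},
\]
with $\widehat W=\Wb$ if $\mathcal V$ is empty. The last constraint selects a representative of each congruence class. The grouping is the median-of-means device \citep[e.g.][]{lugosi2019}, and is vacuous when $B_1=1$.

\begin{theorem}\label{thm:est}
Suppose that Assumptions~\ref{ass:X}--\ref{ass:n} hold, that $W(t)=W$ for all $t\le T$ with $\rank_3(W)\le m$, and that $T\ge2B_1$. With probability at least $1-\alpha$,
\[
\varrho(W,\widehat W)^2\le C\,\frac{m\{B_1(d^2+L)+\log(8/\alpha)\}}{n^2\rho\,T}.
\]
\end{theorem}

\subsection{Comparisons with the existing literature}

Theorem 1 of \citet{wang2023} estimates the probability tensor of one dense network with squared error $d^2m+nd+Lm$. With labels and fixed positions one can average $T$ networks first, which gives the weights with squared error $(d^2m+nd+Lm)/(n^2T)$. The term $nd$ pays for the positions. Theorem~\ref{thm:est} shows that the weights need not pay it, even when the positions are replaced at every time point and averaging the networks is meaningless. On the other hand, \citet{wang2023} impose no analogue of our condition $n\gtrsim d^6\gamma^{-8}$.

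\section{Online change point analysis with arbitrary latent positions}\label{sec:cp}

\subsection{Online change point detection}

\begin{assumption}[No change point]\label{ass:null}
$W(t)=W$ for all $t$.
\end{assumption}

\begin{assumption}[One change point]\label{ass:alt}
$W(t)=W$ for $t\le\Delta$ and $W(t)=W'$ for $t>\Delta$, and the jump size $\kappa=n\rho\,\varrho(W',W)$ is positive.
\end{assumption}

We write $\P_\infty$ and $\P_\Delta$ for the two laws. Both $W$ and $W'$ are unknown. Up to a factor $\chi^2$, the jump size is the Frobenius distance from a post-change probability tensor to the set of all tensors $(\rho\widetilde XW_l\widetilde X^\top)_l$ with $\widetilde X\in\R^{n\times d}$. To see this, project $\widetilde X$ onto the column space of $X(t)$. A change of weights that can be reproduced by moving the positions is of course undetectable here.

\begin{definition}[Scan statistic]\label{def:scan}
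For an ordered pair of networks with aligned arrays $z^k$ and $z'^k$, let $\iota$ indicate that neither is flagged, and set $\zeta^k=\iota\widehat f(z^k,z'^k)$ for $k=1,2$.

Let $s,u,v$ be positive integers with $w=B_suv\le s-B_1$. Divide the pairs $(\mathbf A(s-w+i),\mathbf A(s+i))$, $i\in[w]$, into $B_s$ consecutive groups, each made of $u$ blocks of $v$ pairs. For each group compute
\[
\widehat D=\sum_{\text{blocks}}\frac1v\Big\langle\sum_{i\in\text{block}}\zeta^1_i,\ \sum_{i\in\text{block}}\zeta^2_i\Big\rangle .
\]
The group \emph{votes} if at least half of its pairs have $\iota=0$, or if $\widehat D>C_\tau\sigma^2(\sqrt{uNq_s}+q_s)$. The triple $(s,u,v)$ \emph{raises an alarm} at time $s+w$ if more than half of its groups vote.
\end{definition}

The change point estimator $\widehat\Delta$ is the first time at which some triple raises an alarm. Large changes are caught by the flags and small ones by $\widehat D$. Taking the inner product of two independent contrasts follows \citet{wang2021}.

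\subsection{Theoretical analysis of the procedure}

\begin{theorem}\label{thm:cp}
Suppose that Assumptions~\ref{ass:X}--\ref{ass:n} hold and that $C_\tau$ is a sufficiently large constant depending only on $\chi$.

$(i)$ Under Assumption~\ref{ass:null}, $\P_\infty\{\widehat\Delta<\infty\}\le\alpha$.

$(ii)$ Under Assumption~\ref{ass:alt}, write $x=\log(8\Delta/\alpha)$, $B=B_\Delta$ and
\[
w_*=\begin{cases}
C\Big\{B+\dfrac{\rho\,(d\sqrt{BLx}+x)}{\kappa^2}\Big\},& r(W')\le r(W),\\[10pt]
C\Big\{B+\dfrac{\rho x}{\kappa^2}+\dfrac{\rho^2d^2Lx}{\kappa^4}\Big\},& r(W')>r(W).
\end{cases}
\]
If $\Delta\ge2w_*$, then $\P_\Delta\{\Delta<\widehat\Delta\le\Delta+w_*\}\ge1-\alpha$.
\end{theorem}

\noindent\textbf{The detection delay.} Suppose that $x\le\omega$, or that $d^2L\le\omega$ and $\kappa^2\le\rho\omega$. Then the first bound is of order
\begin{equation}\label{eq:rate}
1+\rho\,(d\sqrt{Lx}+x)/\kappa^2 ,
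\end{equation}
which is \eqref{eq:new} when $\rho=1$. For fixed $d$ and $L$, the coefficient of $\kappa^{-2}$ is smaller than in \eqref{eq:old} by a factor of order $n$. The requirement $\Delta\ge2w_*$ is the signal-to-noise condition, and it improves on those of \citet{wang2023,wang2025} by the same factor. This comparison concerns changes for which the two definitions of $\kappa$ are comparable. A labelled procedure can also see changes inside $\Or(W)$.

\medskip\noindent\textbf{The role of symmetry.} If a change breaks a symmetry, successive networks can be aligned with the reference in different ways, and their signals may cancel. Blocks of length $v=1$ square each signal before adding, which gives the fourth power. Symmetry alone costs nothing. For example, reversing the order of the layers of a balanced block model, as in the simulations of \citet{wang2023}, leaves $r(W)$ unchanged.

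\section{Lower bounds}\label{sec:low}

\begin{theorem}\label{thm:low}
Let $L\ge3$, and let $(X,W)$ satisfy Assumptions~\ref{ass:X} and~\ref{ass:W} with $X_i^\top W_lX_j\in[1/4,3/4]$ for all $i,j,l$.

$(i)$ Suppose that $r(W)=2d^2-1$, $\rank_3(W)\le m$ and $3\le m\le\min\{L,d(d+1)/2\}$. For any estimator based on $T$ networks with the known positions $X(t)=X$, there are weights $W'$ with $\rank_3(W')\le m$, satisfying Assumption~\ref{ass:W} with $\gamma/2$, under which
\[
\P\Big\{\varrho(W',\widehat W)^2\ge c\min\Big(\frac{m(d^2+L)}{n^2\rho T},\frac{\gamma^4}{d^4}\Big)\Big\}\ge\frac13 .
\]

For the next two parts, let $\widehat\Delta$ be any stopping time with $\P_\infty\{\widehat\Delta<\infty\}\le\alpha$ when all networks have parameters $(X,W)$. Let $0<\kappa\le cn\rho\gamma^2/d^2$, let $1\le w\le\Delta_0$ be integers and let $y=\log\{\Delta_0/(\alpha w)\}$. Say that $\widehat\Delta$ \emph{fails} if $\P_\Delta\{\Delta<\widehat\Delta\le\Delta+w\}\le\alpha^{1/4}$ for some $\Delta\in[\Delta_0,2\Delta_0]$ and some $W'$ that has jump size in $[\kappa,2\kappa]$ and satisfies Assumption~\ref{ass:W}$(a)$ with $\gamma/2$.

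$(ii)$ If $w\le c\rho(d\sqrt{Ly}+y)/\kappa^2$, then $\widehat\Delta$ fails with $X(t)=X$ for all $t$.

$(iii)$ Suppose that the $W_l$ are block diagonal with common block sizes $d_1,d_2\ge1$, and let $J=\mathrm{diag}(I_{d_1},-I_{d_2})$. If $w\le c\rho^2y/\kappa^4$, then $\widehat\Delta$ fails for some sequence $X(t)\in\{X,XJ\}$.
\end{theorem}

For $\alpha\le1/4$ and $w\le\sqrt{\Delta_0}$ we have $\alpha^{1/4}<1-\alpha$ and $y\asymp x_\Delta$. Parts $(i)$ and $(ii)$ therefore show that Theorem~\ref{thm:est}, at a fixed level, and the delay \eqref{eq:rate} cannot be improved even with labels and known positions. Parts $(ii)$ and $(iii)$ together show that the second bound in Theorem~\ref{thm:cp} is sharp for fixed $d$ and $L$, in the same regime.

If the rows of $XJ$ are a permutation of those of $X$, then part $(iii)$ describes one fixed population with scrambled labels. An example is a block model with two equal, interchangeable communities, where $X_i=(1,\pm1)$ and each $W_l$ is diagonal.

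\section{Conclusions}

Generic weight matrices of an MRDPG can be estimated and monitored, up to congruence, without node labels and without a model for the population, at the rates available to an oracle. For a change that breaks a symmetry, the delay can be squared, and it is never worse than that for fixed $d$ and $L$.

Several questions remain. We do not expect the exponents in Assumption~\ref{ass:n} to be sharp, and many layers should permit smaller degrees. The dependence on $d$ and $L$ of the $\kappa^{-4}$ term is not settled. We make no claim of computational efficiency, and we have not implemented the procedures. Finally, changes in the population are ignored by design, and detecting them requires a separate procedure such as that of \citet{wang2023}.

\begin{thebibliography}{99}\small
\bibitem[Arroyo et~al.(2021)]{arroyo2021} J.~Arroyo, A.~Athreya, J.~Cape, G.~Chen, C.~E. Priebe and J.~T. Vogelstein. Inference for multiple heterogeneous networks with a common invariant subspace. \emph{J. Mach. Learn. Res.}, 22(142), 2021.
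\bibitem[Bandeira et~al.(2023)]{bandeira2023} A.~S. Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry and A.~S. Wein. Estimation under group actions: recovering orbits from invariants. \emph{Appl. Comput. Harmon. Anal.}, 66, 2023.
\bibitem[Bonhomme(2012)]{bonhomme2012} S.~Bonhomme. Functional differencing. \emph{Econometrica}, 80, 2012.
\bibitem[Bonhomme and Dano(2023)]{bonhomme2023} S.~Bonhomme and K.~Dano. Functional differencing in networks. arXiv:2307.11484, 2023.
\bibitem[Chen and Wu(2026)]{chenwu2026} H.~Chen and Z.~Wu. Moment restrictions for dyadic network formation models with nontransferable utility. arXiv:2609.12545, 2026.
\bibitem[Chen et~al.(2026)]{chen2026} T.~Chen, M.~Sharifi Kiasari, A.~Athreya, S.~Yu, Y.~Park, C.~E. Priebe, V.~Lyzinski and Z.~Lubberts. Vertex misalignment and changepoint localization in network time series. arXiv:2604.20072, 2026.
\bibitem[Dan(2026)]{dan2026} S.~Dan. Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503, 2026.
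\bibitem[Gantmacher(1959)]{gantmacher1959} F.~R. Gantmacher. \emph{The Theory of Matrices}, volume 2. Chelsea, 1959.
\bibitem[Graham(2017)]{graham2017} B.~S. Graham. An econometric model of network formation with degree heterogeneity. \emph{Econometrica}, 85, 2017.
\bibitem[Gu\'edon and Vershynin(2016)]{guedon2016} O.~Gu\'edon and R.~Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields}, 165, 2016.
\bibitem[Jones and Rubin-Delanchy(2020)]{jones2020} A.~Jones and P.~Rubin-Delanchy. The multilayer random dot product graph. arXiv:2007.10455, 2020.
\bibitem[Lai(1998)]{lai1998} T.~L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. \emph{IEEE Trans. Inform. Theory}, 44, 1998.
\bibitem[Liu et~al.(2026)]{liu2026} Z.~Liu, G.~Xu and H.~Zhang. Unfolding and fusion: debiased inference for generalized multilayer latent space models. arXiv:2602.19129, 2026.
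\bibitem[Lugosi and Mendelson(2019)]{lugosi2019} G.~Lugosi and S.~Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.}, 19, 2019.
\bibitem[Neyman and Scott(1948)]{neyman1948} J.~Neyman and E.~L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16, 1948.
\bibitem[Padilla et~al.(2022)]{padilla2022} O.~H. Madrid Padilla, Y.~Yu and C.~E. Priebe. Change point localization in dependent dynamic nonparametric random dot product graphs. \emph{J. Mach. Learn. Res.}, 23(234), 2022.
\bibitem[Ramshaw(1989)]{ramshaw1989} L.~Ramshaw. Blossoms are polar forms. \emph{Comput. Aided Geom. Design}, 6, 1989.
\bibitem[Schofield(1991)]{schofield1991} A.~Schofield. Semi-invariants of quivers. \emph{J. London Math. Soc.}, 43, 1991.
\bibitem[Wang et~al.(2021)]{wang2021} D.~Wang, Y.~Yu and A.~Rinaldo. Optimal change point detection and localization in sparse dynamic networks. \emph{Ann. Statist.}, 49, 2021.
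\bibitem[Wang et~al.(2023)]{wang2023} F.~Wang, W.~Li, O.~H. Madrid Padilla, Y.~Yu and A.~Rinaldo. Multilayer random dot product graphs: estimation and online change point detection. arXiv:2306.15286, 2023.
\bibitem[Wang et~al.(2025)]{wang2025} F.~Wang, K.~Ritscher, Y.~L. Kei, X.~Ma and O.~H. Madrid Padilla. Change point localization and inference in dynamic multilayer networks. arXiv:2506.21878, 2025.
\bibitem[Yu et~al.(2021)]{yu2021} Y.~Yu, O.~H. Madrid Padilla, D.~Wang and A.~Rinaldo. Optimal network online change point localisation. arXiv:2101.05477, 2021.
\end{thebibliography}

\appendix
\section*{Appendices}

Theorems~\ref{thm:exact}--\ref{thm:low} are proved in Appendices~\ref{app:A}--\ref{app:D}, respectively. The constants $c$ and $C$ never depend on $c_0$, which is chosen last.

\section{Proof of Theorem \ref{thm:exact}}\label{app:A}

For a family $\Gamma=(\Gamma_i)$ of $d\times d$ matrices, define the array
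\[
W\{\Gamma\}_{ij}=\tfrac12\big(\Gamma_i^\top W_l\Gamma_j+\Gamma_j^\top W_l\Gamma_i\big)_{l\in[L]}.
\]
The array \eqref{eq:Z} has mean $W\{\Gamma\}$ with $\Gamma_i=X_iU_i^\top$. Each $f_j$ is multilinear and is evaluated on independent entries, so $\E\widehat f(Z,Z')=\widehat f(\E Z,\E Z')$. It suffices to prove that
\begin{equation}\label{eq:zero}
\widehat f(W\{\Gamma\},W'\{\Gamma'\})=0\quad\text{for all }\Gamma,\Gamma',\quad\text{if }W'\in\Or(W)\text{ and }r(W)\le r.
\end{equation}

The determinant in \eqref{eq:f} has order $r+1$. Hence, by \eqref{eq:rank},
\begin{equation}\label{eq:vanish}
f(Y,Y')=0\quad\text{whenever }Y,Y'\in\Or(W)\text{ for some }W\text{ with }r(W)\le r.
\end{equation}
This is \eqref{eq:zero} in the case where all $\Gamma_i$ are equal and all $\Gamma'_i$ are equal. The left side of \eqref{eq:zero} is symmetric in the $\Gamma_i$, because the pairs are drawn uniformly. It is affine in each $\Gamma_i$, because they are disjoint. The same holds for the $\Gamma_i'$.

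Now let $\phi$ be any symmetric multi-affine function of $k$ arguments that vanishes on the diagonal. Evaluating it with all arguments equal to $\sum_it_i\Gamma_i$, where $\sum_it_i=1$, gives
\[
\sum_{i_1,\dots,i_k}t_{i_1}\cdots t_{i_k}\phi(\Gamma_{i_1},\dots,\Gamma_{i_k})=0 .
\]
By homogeneity this polynomial in $t$ vanishes identically. Its coefficient of $t_1\cdots t_k$ is $k!\,\phi(\Gamma_1,\dots,\Gamma_k)$, so $\phi=0$. Apply this first to $\Gamma$ with $\Gamma'$ constant, and then to $\Gamma'$. \qed

\section{Proof of Theorem \ref{thm:est}}\label{app:B}

\subsection{Additional notation and elementary bounds}

Assumption~\ref{ass:n} gives $\omega\ge2d^2$, hence $N\le L\omega$, and we have
\begin{equation}\label{eq:par}
\gamma^{-2}\sqrt{L\omega/n}\le c_0\epsilon,\qquad\gamma^{-4}\sqrt{\omega/n}\le c_0,\qquad\gamma^{-2}\sigma\le n^{-1/2},\qquad d^2\epsilon/\lambda\le Cc_0 .
\end{equation}

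Let $\|f_j\|$ be the norm of $f_j$ as a multilinear map. For a unit vector $\nu$, column $0$ in \eqref{eq:f} has norm at most $\sqrt2\|E\|$, and the linear part of any other column has norm at most $\|E\|/\lambda$. Hadamard's inequality gives
\begin{equation}\label{eq:had}
\|f_j\|\le\sqrt2\binom r{j-1}\lambda^{1-j}.
\end{equation}
Since $r\le2d^2$ and $j^{j-1}/(j-1)!\le e^{j}$, it follows for any constant $C_1$ depending only on $\chi$ that
\begin{equation}\label{eq:sum}
\sum_{j\ge2}j^3\|f_j\|(C_1j\epsilon)^{j-1}\le Cc_0 .
\end{equation}
For $\delta\in\Sy$, the adjoint of $\M_0$ is $\M_0^*\delta=(\sum_l\Wb_l\delta_l,-\sum_l\delta_l\Wb_l)$. Therefore
\begin{equation}\label{eq:normal}
\|\delta-\Pi\delta\|\le\sqrt2\,\lambda^{-1}\Big\|\sum_l\Wb_l\delta_l\Big\|.
\end{equation}

We have $2\le q_s\le\omega$ and $x_s\le q_sB_s\le2x_s$. When $s$ is fixed, we write $q=q_s$ and call an event \emph{rare} if its probability is at most $e^{-14q}$. By Markov's inequality, $\|\eta\|\le e^{14}\|\eta\|_{L^q}$ outside a rare event. If each of $B_s$ independent events is contained in a union of at most $50$ rare events, then
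\begin{equation}\label{eq:maj}
\P\{\text{at least half of them occur}\}\le2^{B_s}e^{-6qB_s}\le e^{-5x_s}=(\alpha/8s)^5 .
\end{equation}

For a network with parameters $(X,W)$ processed by Algorithm~\ref{alg:pre}, put
\[
\Gamma_i=X_iU_i^\top,\qquad G=|V|^{-1}\sum_{i\in V}\Gamma_i,\qquad\Zb=W\{\Gamma\}.
\]
We always have $\|G\|_\op\le2\chi$. Call the network \emph{accurate} if $G\in\G(a)$ and $\|Z(V_0)-W[G]\|\le\epsilon$. Finally, $nL\ge\sum_l\|XW_lX_i\|^2\ge nL\gamma^2\|X_i\|^2/\chi^2$, so
\begin{equation}\label{eq:rows}
\|X_i\|\le\chi/\gamma\quad\text{and}\quad\|\Gamma_i\|\le C\gamma^{-2}.
\end{equation}

\subsection{Auxiliary results}

The first lemma collects standard moment inequalities.

\begin{lemma}\label{lem:mom}
Let $p,q\ge2$.

$(a)$ If $z$ is a vector-valued array on $V$ with $\|z_{ij}\|\le R$, and $S\subset V$ is uniformly random of size $s\ge2$, then $\|z(S)-z(V)\|_{L^p}\le CR\sqrt{p/s}$.

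$(b)$ If $\xi\in\R^k$ and $\|\langle\nu,\xi\rangle\|_{L^p}\le b\sqrt p$ for all unit $\nu$, then $\|\xi\|_{L^p}\le Cb\sqrt{k+p}$.

$(c)$ If $\eta_1,\dots,\eta_u$ are independent and centred, with $\|\eta_i\|_{L^p}\le b_i\sqrt p+bp$ for all $p\in[2,2q]$, then $\|\sum_i\eta_i\|_{L^q}\le C\{(q\sum_ib_i^2)^{1/2}+b\sqrt{uq}+bq\}$.
\end{lemma}

\begin{proof}
$(a)$ Two independent uniform pairs $e,e'$ in $S$ intersect with probability at most $4/s$. Given $e$ and given that they are disjoint, the mean of $z_{e'}$ is within $8R/|V|$ of $z(V)$. Hence $\E\|z(S)-z(V)\|^2\le CR^2/s$. Now reveal $S$ one element at a time. Two choices of the next element can be coupled so that the final sets differ in at most one element, which changes $z(S)$ by at most $4R/s$. Azuma's inequality completes the proof.

$(b)$ For an independent standard Gaussian vector $g$, we have $c\sqrt p\,\|\xi\|_{L^p}\le\|\langle g,\xi\rangle\|_{L^p}\le b\sqrt p\,\|g\|_{L^p}$.

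$(c)$ Symmetrize, raise $q$ to the next even integer and expand the power. Only even moments remain. They are at most those of $C(b_ig_i+bg_i')$, where the $g_i$ are standard Gaussian and the $g_i'$ standard Laplace variables, all independent. For these the bound is Bernstein's inequality.
\end{proof}

\begin{lemma}\label{lem:one}
Consider one network satisfying Assumptions~\ref{ass:X}, \ref{ass:W}$(a)$ and~\ref{ass:n}. Let $1\le j\le2d^2$ and $s\ge\lfloor n_0/j\rfloor$.

$(a)$ Conditionally on $(V,U)$, for any $S\subset V$ of size $s$, any unit $\nu$ and $2\le p\le n/j^2$,
\[
\|\langle\nu,Z(S)-\Zb(S)\rangle\|_{L^p}\le Cj^2\sigma\sqrt p,\qquad\|Z(S)-\Zb(S)\|_{L^p}\le Cj\sqrt{(N+p)/n}.
\]
This range includes all $p\in[2,4\omega]$, for which the second bound is at most $Cj\epsilon$.

$(b)$ If $S\subset V$ is uniformly random of size $s$, $D\in\Sy$ and $p=4j\omega$, then
\[
\|\Zb(S)-W[G]\|_{L^p}+\|Z(V_0)-W[G]\|_{L^p}\le Cjc_0\epsilon,\qquad\|D\{\Gamma\}(S)-D[G]\|_{L^p}\le Cjc_0\|D\|.
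\]

$(c)$ The network is inaccurate with probability at most $(Cc_0)^{4\omega}$.
\end{lemma}

\begin{proof}
$(a)$ The edges inside $V$ are independent of $U$, and $s\ge n/(Cj)$. We may take $\nu\in\Sy$. The inner product is a sum of independent centred Bernoulli variables with coefficients $\binom s2^{-1}\rho^{-1}U_i^\top\nu_lU_k$. Its variance is at most $C\rho^{-1}s^{-4}\|U_S\|_\op^4$, and $\|U_S\|_\op^2\le\min\{n,sa^2/\gamma^2\}$. Each coefficient is at most $Cj^2\gamma^{-2}\sigma^2$ in absolute value. Bernstein's inequality bounds the $L^p$ norm by
\[
C\sigma\sqrt p\,\min\{j^2,j\gamma^{-2}\}+Cj^2\gamma^{-2}\sigma^2p .
\]
By \eqref{eq:par} the last term is at most $Cj\sigma\sqrt p$. This gives the first claim, and also the bound $Cj\sqrt{p/n}$. Lemma~\ref{lem:mom}$(b)$ gives the second claim.

$(b)$ The entries of $\Zb$ are bounded by $R=C\gamma^{-2}\sqrt L$, and those of $D\{\Gamma\}$ by $R=C\gamma^{-4}\|D\|$, including on the diagonal. The tuples $W[G]$ and $D[G]$ are the averages of these arrays over $V\times V$, and removing the diagonal changes an average by at most $2R/|V|$. Apply Lemma~\ref{lem:mom}$(a)$ and \eqref{eq:par}. For $Z(V_0)$, use also part $(a)$ with $j$ there equal to $1$.

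$(c)$ By $(b)$ and Markov's inequality, $\|Z(V_0)-W[G]\|>\epsilon$ has probability at most $(Cc_0)^{4\omega}$. Next apply Lemma~\ref{lem:mom}$(a)$ to the array $(X_iX_i^\top+X_kX_k^\top)/2$ on $[n]$. Outside an event of probability $(Cc_0)^{4\omega}$, it gives $X_S^\top X_S\succeq|S|I/(2\chi^2)$ for both $S=V$ and $S=V^c$.

Let $A_l$ be the $V\times V^c$ block of layer $l$, let $P_l=\rho X_VW_lX_{V^c}^\top$ and let $P=(P_1,\dots,P_L)$. By Assumption~\ref{ass:W}$(a)$, the $d$th singular value of $P$ is then at least
\[
s_0=\rho\gamma\sqrt{L|V||V^c|}/(2\chi^2).
\]
Bernstein's inequality, summed over the $2^n$ pairs of sign vectors, bounds the $L^n$ norm of $\|A_l-P_l\|_{\infty\to1}$ by $Cn\sqrt{n\rho}$. The Riesz--Thorin theorem gives $\|M\|_\op^2\le C\|M\|_{\infty\to1}\max_{i,k}|M_{ik}|$ for every matrix $M$. Hence, outside an event of probability $e^{-n}\le c_0^{4\omega}$,
\[
\|\widehat P-P\|_\op^2\le C\rho\sum_l\|A_l-P_l\|_{\infty\to1}\le C\rho Ln\sqrt{n\rho}\le Cc_0^2s_0^2\le s_0^2/16 .
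\]
The $d$th singular value of $\widehat P$ is therefore at least $3s_0/4$. The rows of $\widehat P$ have norm at most $\rho\sqrt{L|V^c|}$, so $\|U_i\|\le8\chi^2/(3\gamma)$ and $U$ is not reset.

A unit vector in the column space of $U$ has the form $\widehat Py$ with $\|y\|\le4/(3s_0)$. It is thus within $1/3$ of the column space of $X_V$. Consequently the singular values of $G=X_V^\top U/|V|$ lie in $[2/(3\chi),2\chi]$, and $G\in\G(a)$.
\end{proof}

By part $(c)$ and Markov's inequality, for any fixed collection of networks the event that at least a quarter of them are inaccurate is rare.

\begin{lemma}\label{lem:ref}
Suppose that the first $B_1$ networks have weights $W$. With probability at least $1-\alpha/8$ the reference is \emph{good}, meaning that $\|W[G_0]-\Wb\|\le3a^4\epsilon$ for some $G_0\in\G(a^3)$. For a good reference, $r=r(W)$ and no accurate network with weights $W$ is flagged.
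\end{lemma}

\begin{proof}
By \eqref{eq:maj}, more than half of these networks are accurate with the stated probability. Any two accurate networks $s,t$ satisfy the condition in Definition~\ref{def:ref} with $O=G_s^{-1}G_t$, so a qualifying $Y^t$ exists. Whichever is chosen is matched by some accurate $s$ through some $O\in\G(a^2)$. Take $G_0=G_sO$.

By \eqref{eq:equiv}, the map $\M(W[G_0],W[G_0])$ has $r(W)$ non-zero singular values, all at least $2\lambda$. It is within $C\epsilon<\lambda$ of $\M_0$, so $r=r(W)$. For a later accurate network, $O=G^{-1}G_0$ leaves a residual of at most $(a^8+3a^4)\epsilon\le4a^8\epsilon$.
\end{proof}

For the rest of Appendices~\ref{app:B} and~\ref{app:C} we condition on a good reference. The later networks remain independent. Let $\F$ be generated by all the random node sets and by all edges other than those inside a set $V_1$ or inside a set $V_2$. Instruments, alignments and flags are $\F$-measurable.

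\begin{lemma}\label{lem:noise}
$(a)$ For any pair of networks, let $\mu^k=\E(\zeta^k\mid\F)$ and $\xi^k=\zeta^k-\mu^k$. Then $\xi^1$ and $\xi^2$ are independent given $\F$. There is an $\F$-measurable $\Lambda$ with $\|\Lambda\|_{L^{4\omega}}\le C$ such that, for all unit $\nu$ and $2\le p\le4\omega$,
\[
\E\big(|\langle\nu,\xi^k\rangle|^p\mid\F\big)^{1/p}\le\Lambda\sigma\sqrt p .
\]
The same holds if the second network is replaced by a constant array within $3a^4\epsilon$ of $\Wb$.

$(b)$ For one network, with $\iota$ indicating that it is not flagged, there is $\Lambda'$ with $\|\Lambda'\|_{L^{4\omega}}\le Cc_0$ such that, simultaneously for all $Y,Y'$ within $3a^4\epsilon$ of $\Wb$,
\[
\iota\|\widehat f(z^1,Y)-\widehat f(z^1,Y')-\Pi(Y-Y')\|\le\Lambda'\|Y-Y'\| .
\]
\end{lemma}

\begin{proof}
$(a)$ The two statistics use disjoint sets of edges, which gives the independence. Fix $k$ and $j$. Draw disjoint uniform subsets $S_1,\dots,S_j$ of $V_k$, each of size $\lfloor n_0/j\rfloor$, and likewise $S_1',\dots,S'_j$ in the second network. Choosing one uniform pair from each subset produces a uniform sequence of disjoint pairs. By multilinearity, the $j$th term of $\widehat f(z^k,z'^k)$ therefore equals
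\begin{equation}\label{eq:block}
\E_Sf_j(E_1,\dots,E_j),\qquad E_b=\big(z^k(S_b)-\Wb,\ z'^k(S_b')-\Wb\big),
\end{equation}
where $\E_S$ averages over the subsets. Given $\F$ and the subsets, the $E_b$ are independent. Let $\overline E_b$ be their conditional means, and put $\theta_b=\iota(\|\overline E_b\|+j\epsilon)$.

For a network that is not flagged,
\[
\|\Zb(S_b)[O]-\Wb\|\le a^8\big\{\|\Zb(S_b)-W[G]\|+\|Z(V_0)-W[G]\|+4\epsilon\big\},
\]
where $W$ denotes its own weights. Marginally $S_b$ is uniform in $V$. Lemma~\ref{lem:one}$(b)$ thus gives the unconditional bound
\begin{equation}\label{eq:theta}
\|\theta_b\|_{L^{4j\omega}}\le Cj\epsilon .
\end{equation}

Condition on $\F$ and the subsets, with $\iota=1$, and write
\[
f_j(E_1,\dots,E_j)-f_j(\overline E_1,\dots,\overline E_j)=\sum_{b=1}^jf_j(E_1,\dots,E_{b-1},E_b-\overline E_b,\overline E_{b+1},\dots,\overline E_j).
\]
Paired with $\nu$, the $b$th term is a linear functional of $E_b-\overline E_b$ whose coefficients are independent of $E_b$. By Lemma~\ref{lem:one}$(a)$, each other argument has conditional $L^p$ norm at most $C\theta_{b'}$. The term therefore has conditional $L^p$ norm at most $Cj^2\sigma\sqrt p\,\|f_j\|\prod_{b'\ne b}(C\theta_{b'})$. By Minkowski's inequality we may take
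\[
\Lambda=C\sum_{k=1}^2\sum_{j=1}^{r+1}j^2\|f_j\|\sum_{b=1}^j\E_S\prod_{b'\ne b}(C\theta_{b'}).
\]
Jensen's and H\"older's inequalities, with \eqref{eq:theta} and \eqref{eq:sum}, give $\|\Lambda\|_{L^{4\omega}}\le C$. A constant second array has no noise and satisfies the same bounds.

$(b)$ The term $j=1$ contributes exactly $\Pi(Y-Y')$. In the other terms of \eqref{eq:block}, replace $Y$ by $Y'$ one argument at a time. This gives the inequality with
\[
\Lambda'=\iota\sum_{j\ge2}\|f_j\|\sum_{b=1}^j\E_S\prod_{b'\ne b}\big(\|z^1(S_{b'})-\Wb\|+3a^4\epsilon\big).
\]
Given $\F$ and the subsets, the factors are independent with $L^{4\omega}$ norms at most $C\theta_{b'}$. Conclude as in $(a)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}

\noindent\textbf{Step 1.} Let $W^*$ be a point of $\Or(W)$ nearest to $\Wb$. It is within $3a^4\epsilon$ of $\Wb$, and $\rank_3(W^*)\le m$. Differentiating $\|W^*[I+tF]-\Wb\|^2$ at $t=0$, for every $F$, gives $\sum_lW_l^*(W_l^*-\Wb_l)=0$. Hence $W^*\in\mathcal V$.

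For $Y\in\mathcal V$ and $\delta=Y-W^*$, subtracting the two constraints gives
\[
\sum_l\Wb_l\delta_l=-\sum_l(Y_l-\Wb_l)\delta_l-\sum_l\delta_l(W_l^*-\Wb_l).
\]
The right side has norm at most $C\epsilon\|\delta\|$. By \eqref{eq:normal}, $\langle\delta,\Pi\delta\rangle\ge\|\delta\|^2/2$.

\medskip\noindent\textbf{Step 2.} Fix a group and let $q=q_1$. By \eqref{eq:zero} with $\Gamma'_i=I$, the summands of $\Psi(W^*)$ have mean zero given $\F$. Lemmas~\ref{lem:noise}$(a)$ and~\ref{lem:mom}$(c)$ give $\|\langle\nu,\Psi(W^*)\rangle\|_{L^p}\le C\sigma\sqrt{p/v}$ for unit $\nu$ and $p=d^2+q\le2\omega$.

Apply the unfolding of $\Psi(W^*)$ to the points of a $1/2$-net of the unit sphere of $\R^{d^2}$, which has at most $5^{d^2}\le5^p$ points, and use Lemma~\ref{lem:mom}$(b)$ in $\R^L$. Outside a rare event we obtain
\begin{equation}\label{eq:g1}
\|\Psi(W^*)\|_{(3)}\le\eta:=C\sigma\sqrt{(d^2+L+q)/v}.
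\end{equation}
Outside two further rare events, at least half of the networks in the group are not flagged, and the average of their $\Lambda'$ is at most $1/8$. Step 1 and Lemma~\ref{lem:noise}$(b)$ then give
\begin{equation}\label{eq:g2}
\langle Y-W^*,\Psi(Y)-\Psi(W^*)\rangle\ge\|Y-W^*\|^2/8\quad\text{for all }Y\in\mathcal V.
\end{equation}

\medskip\noindent\textbf{Step 3.} By \eqref{eq:maj}, with probability at least $1-\alpha/8$ more than half of the groups satisfy \eqref{eq:g1} and \eqref{eq:g2}. By the definition of $\widehat W$, at least half of the groups then have $\|\Psi(\widehat W)\|_{(3)}\le\eta$. Some group has all three properties. Since $\rank_3(\widehat W-W^*)\le2m$, it yields
\[
\|\widehat W-W^*\|\le16\sqrt{2m}\,\eta .
\]

\medskip\noindent\textbf{Step 4.} It remains to map $W^*$ back to $W$, for which we use a classical square root argument \citep{gantmacher1959}. Let $W^0=W[G_0]$. The map $\M(W^0,W^*)$ has rank at most $r$ and is within $C\epsilon$ of $\M_0$, so its non-zero singular values are at least $\lambda/2$. It sends $(I,I)$ to a vector of norm at most $C\epsilon$. Its kernel therefore contains a pair $(F,K)$ within $Cc_0$ of $(I,I)$.

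Thus $W_l^*F=KW_l^0$ for all $l$. With $R=K^\top F$ we get $F^\top W^*_lF=R^\top W_l^0$, and by symmetry this equals $W_l^0R$. Define $R^{-1/2}$ by its power series at $I$. Then $(R^{-1/2})^\top W_l^0=W_l^0R^{-1/2}$, so $W^*[FR^{-1/2}]=W^0$. Hence $W=W^*[FR^{-1/2}G_0^{-1}]$ and $\varrho(W,\widehat W)\le C\|\widehat W-W^*\|$. The theorem follows from $v\ge T/(4B_1)$, $qB_1\le2x_1$ and Lemma~\ref{lem:ref}. \qed

\section{Proof of Theorem \ref{thm:cp}}\label{app:C}

\subsection{Auxiliary results}

Write $\varrho=\varrho(W',W)$. Choose $\widetilde W\in\Or(W)$ such that $D=W'-\widetilde W$ has norm $\varrho$, and let
\[
\mathcal H=\{H\in\G(a^5):\|W'[H]-\Wb\|\le5a^8\epsilon\}.
\]
Primes mark the quantities attached to a post-change network. If such a network is accurate and not flagged, then $G'O'\in\mathcal H$. If $\mathcal H$ contains some $H$, then $\varrho\le\|W'-W[G_0H^{-1}]\|\le C\epsilon$.

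\begin{lemma}\label{lem:geo}
Every $H\in\mathcal H$ satisfies $c\varrho\le\|\Pi D[H]\|\le C\varrho$. If $r(W')\le r(W)$, then $\|\Pi D[H]-\Pi D[H']\|\le Cc_0\varrho$ for all $H,H'\in\mathcal H$.
\end{lemma}

\begin{proof}
By \eqref{eq:sum}, the map $f-f_1$ is $Cc_0$-Lipschitz within distance $C\epsilon$ of $(\Wb,\Wb)$. Any two zeros $(Y_1,Y_1')$ and $(Y_2,Y'_2)$ of $f$ in this region therefore satisfy
\begin{equation}\label{eq:two}
\|\Pi(Y_1'-Y_2')-\Pi(Y_1-Y_2)\|\le Cc_0(\|Y_1-Y_2\|+\|Y_1'-Y_2'\|).
\end{equation}

Let $Y$ be a point of $\Or(W)$ nearest to $W'[H]$, and let $\delta=W'[H]-Y$. Since $\Or(W)$ is invariant under congruence, $c\varrho\le\|\delta\|\le C\varrho$. Minimality gives $\sum_lY_l\delta_l=0$. As $\|Y-\Wb\|\le C\epsilon$, the bound \eqref{eq:normal} gives $\|\Pi\delta\|\ge\|\delta\|/2$.

By \eqref{eq:vanish}, both $(Y,\widetilde W[H])$ and $(Y,Y)$ are zeros of $f$. Since $\widetilde W[H]-Y=\delta-D[H]$, the bound \eqref{eq:two} gives $\|\Pi\delta-\Pi D[H]\|\le Cc_0\varrho$. This proves the first claim.

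If $r(W')\le r(W)$, then $(W'[H],W'[H'])$ and $(\widetilde W[H],\widetilde W[H'])$ are both zeros of $f$. The second claim is \eqref{eq:two} for these two zeros.
\end{proof}

The next lemma is where exactness matters. Its error is proportional to $\varrho$, however small $\varrho$ is.

\begin{lemma}\label{lem:sig}
Suppose that $\mathcal H\ne\emptyset$, and consider a pair of networks with weights $W$ and $W'$. There is a random $H\in\mathcal H$ such that $\|\mu^k-\iota\Pi D[H]\|_{L^{4\omega}}\le Cc_0\varrho$ for both $k=1$ and $k=2$.
\end{lemma}

\begin{proof}
With the arrays restricted to $V_k$ and $V_k'$, the identity \eqref{eq:zero} gives
\[
\mu^k=\iota\widehat f\big(W\{\Gamma O\},W'\{\Gamma'O'\}\big)-\iota\widehat f\big(W\{\Gamma O\},\widetilde W\{\Gamma'O'\}\big).
\]
The term $j=1$ of this difference is $\iota\Pi\big(D\{\Gamma'\}(V_k')[O']\big)$. By Lemma~\ref{lem:one}$(b)$, it is within $Cc_0\varrho$ of $\iota\Pi D[G'O']$ in $L^{4\omega}$.

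For $j\ge2$, use \eqref{eq:block} and replace $W'$ by $\widetilde W$ one argument at a time. Each of the resulting $j$ terms has one argument $(0,D\{\Gamma'\}(S_b')[O'])$, whose $L^{4j\omega}$ norm is at most $Cj\varrho$. By \eqref{eq:theta} and $\varrho\le C\epsilon$, each other argument, multiplied by $\iota$, has $L^{4j\omega}$ norm at most $Cj\epsilon$. By H\"older's inequality and \eqref{eq:sum}, all these terms together contribute at most $Cc_0\varrho$.

Let $H=G'O'$ if the second network is accurate and not flagged, and let $H$ be a fixed element of $\mathcal H$ otherwise. By Lemma~\ref{lem:one}$(c)$, we have $\|\iota D[G'O']-\iota D[H]\|_{L^{4\omega}}\le Cc_0\varrho$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cp}}

\noindent\textbf{Step 1: fluctuations.} Fix a triple $(s,u,v)$ and one of its groups, and let $q=q_s$. We consider two cases. In the first, all networks involved have weights $W$. Then every $\mu^k$ vanishes by Theorem~\ref{thm:exact}, and we set $\varrho=0$ in this step. In the second, $s=\Delta$ and $\mathcal H\ne\emptyset$.

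For a block, let $M^k=v^{-1/2}\sum_i\mu_i^k$, $\Xi^k=v^{-1/2}\sum_i\xi^k_i$ and $\overline\Lambda=(v^{-1}\sum_i\Lambda_i^2)^{1/2}$. By Lemmas~\ref{lem:noise}--\ref{lem:sig}, $\|\overline\Lambda\|_{L^{4\omega}}\le C$ and $\|M^k\|_{L^{4\omega}}\le C\sqrt v\,\varrho$. The block contributes $\langle M^1,M^2\rangle+\eta$ to $\widehat D$, where
\[
\eta=\langle\Xi^1,\Xi^2\rangle+\langle M^1,\Xi^2\rangle+\langle\Xi^1,M^2\rangle
\]
is centred.

Let $2\le p\le2\omega$ and condition on $\F$. By Lemma~\ref{lem:mom}$(c)$, every unit projection of $\Xi^k$ has $L^p$ norm at most $C\overline\Lambda\sigma\sqrt p$. By Lemma~\ref{lem:mom}$(b)$ and the independence of $\Xi^1$ and $\Xi^2$, the conditional $L^p$ norm of $\eta$ is at most
\[
C\overline\Lambda\sigma\sqrt p\,\big(\overline\Lambda\sigma\sqrt{N+p}+\|M^1\|+\|M^2\|\big).
\]
Removing the conditioning by the Cauchy--Schwarz inequality gives $\|\eta\|_{L^p}\le C(\sigma^2\sqrt N+\sigma\varrho\sqrt v)\sqrt p+C\sigma^2p$. The blocks are independent, so Lemma~\ref{lem:mom}$(c)$ shows that, outside a rare event,
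\begin{equation}\label{eq:fluct}
\Big|\widehat D-\sum_{\text{blocks}}\langle M^1,M^2\rangle\Big|\le C\sigma^2(\sqrt{uNq}+q)+C\sigma\varrho\sqrt{uvq}.
\end{equation}

\medskip\noindent\textbf{Step 2: false alarms.} Suppose that all networks involved have weights $W$, and that $C_\tau$ exceeds the constant in \eqref{eq:fluct}. By Lemma~\ref{lem:ref}, a group can vote only if \eqref{eq:fluct} fails or at least a quarter of its networks are inaccurate. Both events are rare. By \eqref{eq:maj}, the triple raises an alarm with probability at most $(\alpha/8s)^5$.

There are at most $s^2$ triples for each $s$, so these probabilities sum to at most $\alpha/8$. With Lemma~\ref{lem:ref} this proves $(i)$. Under Assumption~\ref{ass:alt}, the same bound holds for all alarms up to time $\Delta$.

\medskip\noindent\textbf{Step 3: detection.} Take $s=\Delta$, and note that $\sigma^2/\varrho^2=\rho/\kappa^2$. For a large constant $C_2$, choose
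\[
(u,v)=\begin{cases}\big(1,\ \lceil C_2(\sqrt{Nq}+q)\rho/\kappa^2\rceil\big),&r(W')\le r(W),\\ \big(\lceil4C_2^2Nq\rho^2/\kappa^4+2C_2q\rho/\kappa^2\rceil,\ 1\big),&r(W')>r(W).\end{cases}
\]
In both cases
\begin{equation}\label{eq:snr}
uv\varrho^2\ge C_2\sigma^2(\sqrt{uNq}+q).
\end{equation}
Since $qB\le2x$, we have $w=Buv\le w_*$. Since $B_1\le w$ and $\Delta\ge2w_*$, the triple is admissible and the reference uses only pre-change networks.

We claim that each group votes outside at most three rare events. If $\mathcal H=\emptyset$, every accurate post-change network is flagged, and the group votes unless at least a quarter of its networks are inaccurate.

Suppose now that $\mathcal H\ne\emptyset$. Let $\mathbf M^k$ be the concatenation of the $M^k$ over the blocks of the group. In the first case fix $H_*\in\mathcal H$ and put $\mathbf M^0=v^{-1/2}(\sum_i\iota_i)\Pi D[H_*]$. In the second case put $\mathbf M^0=(\iota_i\Pi D[H_i])_{i\le u}$, with $H_i$ from Lemma~\ref{lem:sig}. By Lemmas~\ref{lem:geo} and~\ref{lem:sig} and Minkowski's inequality, outside two rare events,
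\[
\|\mathbf M^k-\mathbf M^0\|\le Cc_0\sqrt{uv}\,\varrho,\qquad k=1,2.
\]
If at least half of the pairs have $\iota=0$, the group votes. Otherwise Lemma~\ref{lem:geo} gives $\|\mathbf M^0\|\ge c\sqrt{uv}\,\varrho$, and so $\langle\mathbf M^1,\mathbf M^2\rangle\ge c\,uv\varrho^2$. By \eqref{eq:fluct} and \eqref{eq:snr}, for $C_2$ large $\widehat D$ then exceeds its threshold. This proves the claim.

By \eqref{eq:maj}, an alarm is raised at time $\Delta+w$ with probability at least $1-\alpha/8$. Combining this with Step 2 and Lemma~\ref{lem:ref} proves $(ii)$. \qed

\section{Proof of Theorem \ref{thm:low}}\label{app:D}

\noindent\textbf{Step 1: perturbations.} Let $\mathcal N=\{\delta\in\Sy:\sum_lW_l\delta_l=0\}$. It has codimension at most $d^2$ in $\Sy$, so $\dim\mathcal N\ge N/6$. We use weights $W+\delta$ with $\delta\in\mathcal N$ and $\|\delta\|\le\tau\le c\gamma^2/d^2$. By \eqref{eq:rows}, their edge probabilities lie in $[\rho/8,7\rho/8]$. By Weyl's inequality they satisfy Assumption~\ref{ass:W}$(a)$ with $\gamma/2$, and also Assumption~\ref{ass:W}$(b)$ when $r(W)=2d^2-1$.

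Construct $f$ with the reference $\Wb=W$. Then $r=r(W)$, and $\Pi\delta=\delta$ on $\mathcal N$ by \eqref{eq:normal}. If $f(Y,Y')=0$ and both $Y$ and $Y'$ are within $2\tau$ of $W$, then \eqref{eq:had} gives
\begin{equation}\label{eq:sep}
\|\Pi(Y'-Y)\|\le\sum_{j\ge2}\|f_j\|(3\tau)^j\le C\tau^2d^2/\gamma\le\tau/10 .
\end{equation}
Taking $Y=W$ and $Y'\in\Or(W)$ shows that $\tau/2\le\varrho(W+\delta,W)\le\tau$ whenever $\|\delta\|=\tau$.

With $\pi_{ijl}=\rho X_i^\top W_lX_j$, define the positive semidefinite form
\[
\beta(\delta,\delta')=\sum_{i<j}\sum_l\frac{\rho^2(X_i^\top\delta_lX_j)(X_i^\top\delta'_lX_j)}{\pi_{ijl}(1-\pi_{ijl})},\qquad\text{so that}\quad\beta(\delta,\delta)\le Cn^2\rho\|\delta\|^2 .
\]
Let $\mathcal L_\delta$ be the likelihood ratio of $W+\delta$ against $W$ for one network with positions $X$. Independence of the edges and $1+t\le e^t$ give $\E_W(\mathcal L_\delta\mathcal L_{\delta'})\le\exp\beta(\delta,\delta')$.

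\medskip\noindent\textbf{Step 2: estimation.} Fix an $m$-dimensional space containing the row space, or one containing the column space, of the unfolding of $W$. This gives a linear subspace of $\Sy$ that contains $W$, has dimension $m\max\{L,d(d+1)/2\}$ and consists of tuples with $\rank_3\le m$. As $m\ge3$, its intersection with $\mathcal N$ has dimension $k\ge m(d^2+L)/9$. The ball of radius $\tau$ in this intersection contains $4^k$ points $\delta^i$ that are $\tau/4$-separated.

No $\widehat W$ satisfies $\varrho(W+\delta^i,\widehat W)\le\tau/16$ for two different indices. Indeed, the two nearest points $Y,Y'\in\Or(\widehat W)$ would have $\|\Pi(Y'-Y)\|\ge\tau/8$. Since $r(\widehat W)\le2d^2-1=r$, they would also form a zero of $f$, contradicting \eqref{eq:sep}.

The Kullback--Leibler divergence between any two of these models is at most $CTn^2\rho\tau^2$. Fano's inequality with $\tau^2=c\min\{k/(n^2\rho T),\gamma^4/d^4\}$ proves $(i)$.

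\medskip\noindent\textbf{Step 3: detection.} We locate the change by the pigeonhole argument of \citet{lai1998}. The events $\mathcal A_\Delta=\{\Delta<\widehat\Delta\le\Delta+w\}$, for $\Delta=\Delta_0+iw$ with $0\le i\le\Delta_0/w$, are disjoint. One of them therefore has $\P_\infty(\mathcal A_\Delta)\le e^{-y}$.

Let $\mathcal L$ be the likelihood ratio of a mixture of alternatives for the networks $\Delta+1,\dots,\Delta+w$. Suppose that $\E_\infty\mathcal L^2\le e^{y/2}$. By the Cauchy--Schwarz inequality, $\mathcal A_\Delta$ then has probability at most $e^{-y/4}\le\alpha^{1/4}$ under the mixture, and hence under one of its components. It remains to bound the second moment. Take $\tau=2\kappa/(n\rho)$, so that $\|\delta\|=\tau$ gives a jump size in $[\kappa,2\kappa]$.

For $(ii)$, draw $\delta$ uniformly from the sphere of radius $\tau$ in $\mathcal N$. Given an independent copy $\delta'$, the quantity $w\beta(\delta,\delta')$ is a linear functional of $\delta$ bounded by $\theta=Cw\kappa^2/\rho$. Thus
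\[
\E_\infty\mathcal L^2\le\E e^{w\beta(\delta,\delta')}\le\exp\min\Big\{\theta,\frac{\theta^2}{2\dim\mathcal N}\Big\}.
\]
This is at most $e^{y/2}$ when $\theta\le c(\sqrt{Ny}+y)$.

For $(iii)$, consider the tuples in $\Sy$ supported on the off-diagonal blocks. They form a space of dimension $Ld_1d_2$, on which membership of $\mathcal N$ imposes at most $2d_1d_2$ linear conditions. Since $L\ge3$, there is $\delta\in\mathcal N$ with $\|\delta\|=\tau$ and $\delta[J]=-\delta$, while $W[J]=W$.

Take $W'=W+\delta$, and after the change let each $X(t)$ equal $X$ or $XJ$ according to an independent fair coin. Each post-change network then has the law corresponding to $(X,W\pm\delta)$ with a random sign. Hence
\[
\E_\infty\mathcal L^2\le\{\cosh\beta(\delta,\delta)\}^w\le\exp(Cw\kappa^4/\rho^2),
\]
which is at most $e^{y/2}$ when $w\le c\rho^2y/\kappa^4$. \qed

\end{document}
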